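# Actively learning social ties that exclude each other

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many labels are needed to infer the types of social ties when the ties compete, as candidate advisors compete for one student. Labels are binary and drawn from a known prior. The benchmark is the expected weighted error $\mathrm{OPT}_b$ of the best fixed set of $b$ queries. For every weighted matching prior on a bipartite graph, we give a randomized polynomial-time learner with error at most $(1+\varepsilon)\mathrm{OPT}_b+\delta$. For fixed $\varepsilon$ it uses $b^2\,\mathrm{polylog}(b/\delta)$ labels in $\mathrm{polylog}(b/\delta)$ adaptive batches, whatever the size of the network. The learner asks only about the ties on which it is scored, and among such learners the exponent 2 is optimal. The guarantee extends to the co-advisor/co-advisee model on any directed network when both factors are repulsive. When both are attractive, $b\,\mathrm{polylog}(b/\delta)$ labels suffice, given access to posterior marginals. When the signs are opposite and some ties cannot be queried, no polynomial-time learner achieves the guarantee with $\mathrm{poly}(b,\log(1/\delta))$ labels unless NP = RP.

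**Keywords** Social ties · Active learning · Factor graph model · Matchings · Value of information

## 1 Introduction

Most ties in an online social network carry no label, and users will answer only a few questions about them. Zhuang et al. (2012) treat each tie as a variable of a factor graph and ask which $b$ ties should be queried. Their analysis needs one label to raise the belief in the same label on neighboring ties. It bounds a surrogate score and gives no bound on the prediction error.

Many relationships behave in the opposite way. A student has few advisors, an employee has one manager, and an account on one platform corresponds to at most one account on another. Zhuang et al. model the first two constraints, but remove them from their active learning experiments because they violate the monotonicity assumption (their footnote 7). We ask whether such constraints are a real obstacle.

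**Motivating example** Suppose that exactly one of $K$ equally likely ties is positive. Asking about these ties directly takes about $K/2$ questions. Under a general prior, $b=\log_2K$ other ties may spell out the answer in binary, and these ties may be hard to find. Under a matching prior, one group of ties can reveal a row and another a column, which allows $K\approx b^2/4$. Our main theorem says that no bipartite graph and no choice of weights gives a substantially larger advantage.

**Results** We analyze one batch sampling rule. The prior is known throughout, and the benchmark is the best fixed set of $b$ queries.

- *Exclusion costs a square.* For bipartite matching priors, and for tie priors with two repulsive factors, $\tilde O(b^2)$ labels give error $(1+\varepsilon)\mathrm{OPT}_b+\delta$ in polynomial time (Theorem 1). Learners that query only scored ties can need $\Omega(b^2)$ labels (Theorem 3).
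- *Attraction costs logarithms.* With two attractive factors and access to marginals, $\tilde O(b)$ labels suffice (Theorem 2).
- *The obstacle is the mixture of signs.* With opposite signs, learners that query only scored ties can need $2^{\Omega(b)}$ labels (Theorem 3). If some ties cannot be queried, then unless NP = RP no efficient learner has a polynomial guarantee, even when it may query every tie available to the benchmark (Theorem 4).

Here $\tilde O$ hides polynomial factors in $1/\varepsilon$ and $\log(b/\delta)$.

**Organization** Section 2 formulates the problem. Section 3 proves a switching inequality for matchings. Section 4 presents the learner and its analysis, and Section 5 gives the lower bounds. Section 6 reviews related work and Section 7 concludes.

## 2 Overview

### 2.1 Problem formulation

Let $G=(V,E)$ be a directed network in which each tie $i\in E$ has a label $Y_i\in\{0,1\}$.

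**Definition 1 (Tie prior)** Let $\mathrm{out}_v(y)$ and $\mathrm{in}_v(y)$ count the positive ties leaving and entering user $v$. A tie prior is
$$P(y)\propto\exp\Big\{\sum_{i\in E}h_iy_i+\alpha\sum_{v\in V}\binom{\mathrm{out}_v(y)}2+\beta\sum_{v\in V}\binom{\mathrm{in}_v(y)}2\Big\},$$
possibly conditioned on some known labels. It is *attractive* if $\alpha,\beta\ge0$, *repulsive* if $\alpha,\beta\le0$, and *mixed* if $\alpha\beta<0$.

The arbitrary real numbers $h_i$ are the attribute scores, $\alpha$ is the co-advisor weight, and $\beta$ is the co-advisee weight. Any positive symmetric factor on two binary labels takes this form once its linear part is moved into $h$.

**Definition 2 (Matching prior)** Take a bipartite graph with edge weights $\lambda_i\ge0$ and node weights $\omega_v\ge0$. Draw a matching $M$ with probability proportional to $\prod_{i\in M}\lambda_i\prod_{v\text{ unmatched}}\omega_v$, assuming that the total weight is positive. Set $Y_i=1$ if $i\in M$.

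Taking $\omega=0$ gives perfect matchings. Conditioning on labels only sets some weights to zero, so every posterior of a matching prior is a matching prior.

Each tie has a weight $w_i\ge0$, with $\sum_iw_i=1$, and is *scored* if $w_i>0$. A given set of *queryable* ties contains all scored ties. The basic case has uniform weights and every tie queryable. For a binary $X$, let $\mathrm{err}(X\mid O)$ be the probability that the most likely value given $O$ is wrong. Define
$$\mathrm{OPT}_b=\min_{R}\sum_iw_i\,\mathrm{err}(Y_i\mid Y_R),$$
where $R$ ranges over sets of at most $b$ queryable ties.

**Problem 1 (Competitive relationship mining)** Given the prior, $w$, $b\ge1$ and $\varepsilon,\delta\in(0,1)$, query few ties and then predict all labels, with expected weighted error at most $(1+\varepsilon)\mathrm{OPT}_b+\delta$.

We write $L=\ln(\mathrm eb/(\varepsilon\delta))$. Entropy and information are measured in nats.

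### 2.2 Our approach

The learner does not search for the optimal set $R$. It groups the scored ties by their current error probability and samples from each group. We show that if $R$ could correct many errors in a group, then those errors depend strongly on one another. A random sample from the group therefore reveals information about the rest.

The reason is specific to matchings. A change of one label travels along an alternating path. Once the path reaches $R$, its further effect can be bounded in terms of the two places where it arrived, regardless of where it started. There are only $O(b^2)$ pairs of places.

## 3 Matching priors

### 3.1 Repulsive ties as matchings

**Lemma 1** *Up to complementing labels, every repulsive tie prior is a limit of marginals of matching priors.*

*Proof* A theorem of Laguerre states that for $0<q\le1$, multiplying the $k$th coefficient of a real-rooted polynomial by $q^{k^2}$ preserves real-rootedness (see Craven and Csordas 2004). Hence for every $n$ there are $\rho_1,\dots,\rho_n>0$ with
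$$\prod_{j=1}^n(1+\rho_jt)=\sum_k\binom nk\mathrm e^{\alpha\binom k2}(t/n)^k .$$
Give each user $n$ out-slots with these weights, and $n$ in-slots defined in the same way from $\beta$. Slots have node weight 1.

For a tie $i=(v,v')$, create nodes $i^+$ and $i^-$ of node weight 0, joined by an edge of weight $\mathrm e^{-h_i}$. Join $i^+$ to the out-slots of $v$ and $i^-$ to the in-slots of $v'$, using the slot weights as edge weights. This graph is bipartite. Put $y_i=1$ when the edge $i^+i^-$ is absent.

Placing $k$ positive ties in distinct out-slots has total weight $\mathrm e^{\alpha\binom k2}\prod_{j<k}(1-j/n)$, and similarly for in-slots. So, up to a common constant, each $y$ receives its weight in Definition 1 times a factor in $[1-2|E|^2/n,\,1]$. This remains true after conditioning. Let $n\to\infty$. □

### 3.2 A switching inequality

Fix a matching prior and a set $R$ of at most $b$ edges. Fix also a distribution $D$ on the edges outside $R$ and a reference label $c_i$ for each of them. Put
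$$W(Y)=\{i\notin R:Y_i\ne c_i\},\qquad a(Y)=D(W(Y)).$$
For a tuple $u$ of edges, $u\subset W$ means that all its entries lie in $W$. Let $Y'$ be an independent copy of $Y$.

**Lemma 2** *For every $k\ge1$ and $z>0$ there is a function $\nu\ge0$ on $\{0,1\}^R$ with*
$$\sum_x\nu(x)\le\Lambda_k:=\sum_{j\le2k}\binom{2b}j2^j$$
*such that, for every $x$ and every $k$-tuple $u$ of edges outside $R$,*
$$P\big(Y_R=x,\ u\subset W(Y),\ a(Y)\le z\big)\;P\big(a(Y)\le z\big)\le\nu(x)\,\Gamma(u),\tag{1}$$
*where $\Gamma(u)=P\big(u\subset W(Y)\cup W(Y'),\ a(Y)+a(Y')\le4z\big)$.*

The important point is that $\nu$ does not depend on $u$.

*Proof* Split each edge $i$ into two halves of weight $\sqrt{\lambda_i}$, and give each node $v$ a stub of weight $\omega_v$. A *configuration* chooses exactly one half or stub at each node. Its weight $\mathrm{wt}$ is the product of the chosen weights. The *bit* of a half records whether it is chosen. An edge is *broken* if its two bits differ. Matchings are the configurations with no broken edge. Let $Z$ be their total weight.

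For a pair of configurations, let $\Delta$ be the set of halves and stubs chosen in exactly one of them. Every node meets zero or two elements of $\Delta$. *Swapping* on a set of nodes exchanges the two choices at each of those nodes. It preserves $\Delta$ and the product of the two weights.

A *type* $t$ consists of a set $I$ of at most $2k$ halves of edges of $R$, together with a bit for each half in $I$. There are at most $\Lambda_k$ types. For $x\in\{0,1\}^R$, form $x\oplus I$ by giving both halves of each $i\in R$ the bit $x_i$ and then flipping the bits in $I$. Among the configurations with $a\le2z$ and no broken edge outside $R$, define the following sets.

- If $x$ agrees with the bits of $t$, then $\mathcal A_t(x)$ contains those equal to $x\oplus I$ on $R$. Otherwise it is empty. Let $\mathcal A_t$ be the disjoint union of these sets over $x$.
- $\mathcal B_t(u)$ contains those with $u\subset W$ that equal $x'\oplus I$ on $R$, for some $x'$ that disagrees with every bit of $t$.

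*Step 1: cutting.* Take matchings $Y,Y'$ with $Y_R=x$, $u\subset W(Y)$ and $a(Y),a(Y')\le z$. The edges outside $R$ on which they differ form disjoint paths and cycles. Let $U$ be the node set of those components that contain an entry of $u$. Let $I$ be the set of halves of edges of $R$ that lie in $\Delta$ and meet $U$. There are at most $k$ such components and each contributes at most two halves, so $|I|\le2k$. Let $t$ record $I$ and the bits of $Y$ on $I$.

Swap on $U$ to obtain a pair $(A,B)$. No edge outside $R$ becomes broken, and $a(A)+a(B)=a(Y)+a(Y')$. On every entry of $u$, $B$ agrees with $Y$. Thus $A\in\mathcal A_t(x)$ and $B\in\mathcal B_t(u)$. The map is injective because $\Delta$ and $u$ determine $U$. Hence the left side of (1) is at most
$$Z^{-2}\sum_t\mathrm{wt}(\mathcal A_t(x))\,\mathrm{wt}(\mathcal B_t(u)).\tag{2}$$

*Step 2: repairing.* Take any $(A,B)\in\mathcal A_t\times\mathcal B_t(u)$. In both configurations, the broken edges are exactly the edges with one half in $I$. On each such edge $A$ and $B$ differ on both halves. So every edge has both halves in $\Delta$ or neither. It follows that $\Delta$ consists of cycles and of paths ending in stubs, and that it contains all broken edges.

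Walk around one of these cycles. The bit of $A$ on successive halves changes at each node and across each broken edge, and nowhere else. The cycle has an even number of nodes because the graph is bipartite. It therefore has an even number of broken edges.

We can thus two-color the nodes of each component so that the color changes exactly across broken edges. Choose the coloring by a rule that depends only on $\Delta$ and $t$, and swap on one color class. This repairs every broken edge and breaks no other edge. It maps $(A,B)$ injectively to a pair of matchings, and it preserves the unordered pair of labels on each edge outside $R$. Therefore
$$\mathrm{wt}(\mathcal A_t)\,\mathrm{wt}(\mathcal B_t(u))\le Z^2\,\Gamma(u).\tag{3}$$

Set $\nu(x)=\sum_t\mathrm{wt}(\mathcal A_t(x))/\mathrm{wt}(\mathcal A_t)$, omitting terms with zero denominator. Then (2) and (3) give (1). □

We will use the bounds
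$$\Lambda_1\le13b^2,\qquad\Lambda_k\le\big(\mathrm e(1+2b/k)\big)^{2k}.\tag{4}$$
The second follows from $\Lambda_k\le\sum_{j\le2k}(4b)^j/j!\le\vartheta^{2k}\mathrm e^{4b/\vartheta}$ with $\vartheta=1+2b/k$.

## 4 Actively learning the ties

### 4.1 Baseline: random sampling

Under the current posterior, let $p_i=\mathrm{err}(Y_i)$ and $r_i=\mathrm{err}(Y_i\mid Y_R)$, where $|R|\le b$. Let $D$ be a distribution on ties that all satisfy $p_i\le p$. Draw $i_1,\dots,i_m$ independently from $D$, and let $O_l=(i_l,Y_{i_l})$ and $O=(O_1,\dots,O_m)$. We compare the gain from $R$ with the information in the sample:
$$g=\sum_iD(i)(p_i-r_i),\qquad J=\sum_iD(i)\,I(Y_i;O).$$
For every $l\le m$ we have $I(O_l;O_{<l})=I(Y_{i_l};O_{<l}\mid i_l)\le J$.

**Lemma 3** *Let $X$ be binary, $q=P(X=1\mid U)$ and $q'=P(X=1\mid U,U')$. Then*
$$\mathrm{err}(X\mid U)-\mathrm{err}(X\mid U,U')\le\mathbb E|q'-q|\le2\sqrt{\mathrm{err}(X\mid U)\,I(X;U'\mid U)} .$$

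*Proof* The first inequality holds because $\min(q,1-q)$ is 1-Lipschitz. For the second, condition on $U$ and complement $X$ if necessary, so that $q\le1/2$. The quantity $(\sqrt{q'}-\sqrt q)^2$ is at most the relative entropy of Bernoulli($q'$) from Bernoulli($q$). Also $\mathbb E[(\sqrt{q'}+\sqrt q)^2\mid U]\le4q$. Apply the Cauchy–Schwarz inequality. □

Since $I(O;Y_R)\le b$, some $l$ has $I(Y_{i_l};Y_R\mid i_l,O_{<l})\le b/m$. Reveal first $O_{<l}$ and then $Y_R$, and apply Lemma 3 to each step. For every prior this gives
$$g\le2\sqrt{pJ}+2\sqrt{pb/m}.\tag{5}$$
This bound is useful only when $m\gg b/p$. Our task is to remove the factor $1/p$.

### 4.2 Proposed method

**Algorithm 1: Error-level sampling**

*Input:* the prior, weights $w$, batch size $m$, number of rounds $T$, and a floor $\delta_0$.

1. Repeat $T$ times:
   - For each scored tie, compute $\hat p_i\in[p_i,2p_i]$ under the current posterior.
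   - For each $j\ge0$ with $2^{-j}\ge\delta_0$, let $E_j$ be the set of scored ties with $2^{-j-1}<\hat p_i\le2^{-j}$.
   - From each nonempty $E_j$, draw $m$ ties independently with probabilities proportional to $w$.
   - Query all the drawn ties and condition on the answers.
2. Output the most probable label of each tie.

### 4.3 Theoretical analysis

**Theorem 1** *For every matching prior and every repulsive tie prior, Algorithm 1 with suitable parameters solves Problem 1 with $O(b^2L^5/\varepsilon^7)$ labels in $O(L^3/\varepsilon^3)$ rounds. If the numerical inputs are rational (for tie priors, $\mathrm e^{h_i}$, $\mathrm e^\alpha$ and $\mathrm e^\beta$), it has a randomized implementation with the same guarantee, running in time polynomial in the input size, $b$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Theorem 2** *For every attractive tie prior, given access to posterior marginals, Algorithm 1 with suitable parameters solves Problem 1 with $O(bL^5/\varepsilon^6)$ labels in $O(L^3/\varepsilon^3)$ rounds.*

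The implied constants are absolute. Both theorems rest on the following estimate for one batch.

**Proposition 1** *There is an absolute constant $C$ with the following property. In the setting of §4.1, let $\delta\le p\le1$. Suppose that either*

*(a) the prior is a matching prior or a repulsive tie prior, and $m\ge Cb^2L/\varepsilon^4$; or*

*(b) the prior is an attractive tie prior, and $m\ge CbL/\varepsilon^3$.*

*Then*
$$g\le\varepsilon p+CL\varepsilon^{-2}J.\tag{6}$$

Since $g\le p$, it suffices to show that $g\ge\varepsilon p$ implies $J\ge\varepsilon^2p/(CL)$.

*Proof of (a)* Both sides of (6) are continuous in $p$ and in the law of $Y$. By Lemma 1 we need only treat matching priors.

Replace every edge by a path of three edges with weights $\lambda_i,1,1$, whose inner nodes have weight 0. The graph stays bipartite, and both outer edges carry the original label. Using one copy for $R$ and the other for $D$, we may assume that $D$ is supported outside $R$.

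Assume $g\ge\varepsilon p$. Let $c_0$ be the absolute constant fixed in Step 3. If $p>c_0\varepsilon^2$, then for large $C$ the last term of (5) is at most $\varepsilon p/2$, so $J\ge\varepsilon^2p/16$. From now on let $p\le c_0\varepsilon^2$.

*Step 1: choosing a scale.* Let $c_i$ be the most probable label of $i$, so that $W(Y)$ is the set of current errors. Let $K(x)$ be the set of ties outside $R$ whose most probable label changes on observing $Y_R=x$. Put
$$\tau(x)=D(K(x)),\qquad S=W(Y)\cap K(Y_R),\qquad s=D(S),$$
and write $a=a(Y)$ and $\tau=\tau(Y_R)$. Then $\mathbb Ea\le p$ and $\mathbb Es\ge g\ge\varepsilon p$. A tie in $K(x)$ is in error with conditional probability at least $1/2$, so $\mathbb E\tau\le2p$.

Each of the following events contributes at most $\varepsilon p/4$ to $\mathbb Es$:
$$s<\tfrac\varepsilon{12}(a+\tau),\qquad s<\tfrac{\varepsilon p}4,\qquad\tau\le\tau_0:=\tfrac{\varepsilon}{104b^2}.$$
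This is immediate for the first two. For the third, Lemma 2 with $k=z=1$ gives $P(Y_R=x,\,i\in W)\le2p\,\nu(x)$. Average over $i$ with weights $D(i)1[i\in K(x)]$ and sum over all $x$ with $\tau(x)\le\tau_0$. By (4), the result is at most $26b^2p\tau_0=\varepsilon p/4$.

Outside these three events, $s\ge\sigma_0:=\varepsilon^2/(1248b^2)$. Cover $[\sigma_0,1]$ by $\ell=O(L)$ dyadic intervals. One of them contributes at least $\varepsilon p/(4\ell)$ to $\mathbb Es$. We obtain $\sigma\in[\sigma_0,1]$ and an event $F$ such that
$$P(F)\ge\pi:=\frac{\varepsilon p}{8\ell\sigma},\qquad\text{and on }F:\quad\sigma\le s<2\sigma,\quad a,\tau\le z:=\frac{24\sigma}\varepsilon .$$
Moreover $p\le8\sigma/\varepsilon=z/3$, so $P(a\le z)\ge1/2$.

*Step 2: the corrected errors form unusual tuples.* Let $k=\lfloor m\sigma/2\rfloor$. Since $m\sigma\ge CL/(1248\varepsilon^2)$, for large $C$ we have $m\sigma\ge16$ and $k\ge m\sigma/4$. Apply Lemma 2 with this $k$ and $z$, and define
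$$\theta=\frac{\pi}{8\Lambda_k(z/\sigma)^k},\qquad\mathcal U=\{u:\Gamma(u)>\theta\}.$$

Extend $i_1,i_2,\dots$ to an infinite independent sequence. On $F$, let $u^*$ be the tuple of its first $k$ members in $S$. Given $Y$, the tuple $u^*$ takes each value $u\subset S$ with probability at most $\sigma^{-k}D^k(u)$. By (1),
$$P(F,\ u^*\notin\mathcal U)\le\sigma^{-k}\sum_{x:\,\tau(x)\le z}\ \sum_{u\subset K(x)}D^k(u)\,2\theta\,\nu(x)\le2\theta\Lambda_k(z/\sigma)^k=\frac\pi4 .$$

Let $\mathcal E$ be the event that, for some $l_1<\dots<l_k\le m$, the tuple $(i_{l_1},\dots,i_{l_k})$ belongs to $\mathcal U$ and consists of errors. This event is determined by $O$. Given any $Y$ in $F$, Chebyshev's inequality shows that fewer than $k$ of the first $m$ draws lie in $S$ with probability at most $4/(m\sigma)\le1/4$. Hence
$$P(\mathcal E)\ge\tfrac34P(F)-\tfrac\pi4\ge\tfrac\pi2.\tag{7}$$

*Step 3: comparison with independent errors.* Let $\Pi$ be the law under which $O_1,\dots,O_m$ are independent with their true marginals. Writing $a'=a(Y')$, we have
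$$\sum_uD^k(u)\Gamma(u)\le\mathbb E\big[(a+a')^k\,1[a+a'\le4z]\big]\le2p(4z)^{k-1}.$$
Markov's inequality gives $D^k(\mathcal U)\le2p(4z)^{k-1}/\theta$. Now use a union bound, together with $\binom mk\le(4\mathrm e/\sigma)^k$ and $z\pi=3p/\ell$:
$$\Pi(\mathcal E)\le\binom mkp^kD^k(\mathcal U)\le\frac{4\ell}3\Big(\frac{16\,\mathrm e\,pz^2}{\sigma^2}\Big)^k\Lambda_k .$$
By (4) and $k\ge m\sigma/4$, there is an absolute constant $C_1$ with
$$\Pi(\mathcal E)\le2\ell\,\zeta^k,\qquad\zeta=\frac{C_1p}{\varepsilon^2}\Big(1+\frac{b^2}{m^2\sigma^2}\Big).$$
Since $m\sigma\ge1$ and $b^2/m\le\varepsilon^4/C$,
$$\zeta\le C_1\Big(\frac p{\varepsilon^2}+\frac p\sigma\cdot\frac{\varepsilon^2}C\Big).$$

Fix $c_0=1/(2\mathrm e^2C_1)$. Because $p\le c_0\varepsilon^2$ and $p/\sigma\le8/\varepsilon$, we get $\zeta\le\mathrm e^{-2}$ for large $C$. Because $\sigma\le1$, we also get $\zeta\le2C_1p/(\sigma\varepsilon^2)=16C_1\ell\pi/\varepsilon^3$. Use the second bound once and the first $k-1$ times:
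$$\Pi(\mathcal E)\le32\,C_1\ell^2\varepsilon^{-3}\pi\,\mathrm e^{-2(k-1)}\le\tfrac\pi2\,\mathrm e^{-k-1}.\tag{8}$$
The last inequality holds for large $C$, since $k\ge CL/(4992\varepsilon^2)$ and $\ell=O(L)$.

The chain rule, data processing, (7) and (8) now give
$$mJ\ge\sum_lI(O_l;O_{<l})=\mathrm{KL}(P_O\|\Pi)\ge P(\mathcal E)\Big(\ln\frac{P(\mathcal E)}{\Pi(\mathcal E)}-1\Big)\ge\frac{k\pi}2 .$$
Therefore $J\ge\sigma\pi/8=\varepsilon p/(64\ell)$. □

*Proof of (b)* Assume $g\ge\varepsilon p$. Obtain $\tilde Y$ from $Y_R$ by flipping each label independently with probability $\eta=\varepsilon p/(8b)$. Replacing $Y_R$ by $\tilde Y$ raises each $r_i$ by at most $\varepsilon p/8$.

Let $P^+$ and $P^-$ be the laws of $Y$ given that $\tilde Y$ is all ones and all zeros, respectively. Both are at least $\eta^bP$ pointwise, so $\mathrm{KL}(P_O\|P^\pm_O)\le b\ln(1/\eta)$. Let $q,q^+,q^-$ be the probabilities of $Y_{i_l}=1$ given $(i_l,O_{<l})$ under the three laws, and put $\gamma=q^+-q^-$. By the chain rule and Pinsker's inequality, some $l$ has $\mathbb E\gamma^2\le2b\ln(1/\eta)/m$. For this $l$ and large $C$,
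$$P(\gamma>\varepsilon/16)\le\varepsilon/8 .$$

Let $q_0=P(Y_{i_l}=1\mid i_l)$ and $d=\mathbb E|q-q_0|$. Revealing $O_{<l}$ lowers the error by at most $d$. Now reveal $\tilde Y$ as well. The pair $(Y,\tilde Y)$ is a ferromagnetic Ising model. By the FKG inequality (Fortuin et al. 1971), the new posterior is increasing in $\tilde Y$, so both it and $q$ lie in $[q^-,q^+]$. There are two cases.

- If $\gamma\le\varepsilon/16$, the further gain is zero unless this interval contains $1/2$. In that case it is at most $\gamma\le(\varepsilon/4)\min(q,1-q)$.
- If $\gamma>\varepsilon/16$, the further gain is at most $\min(q,1-q)\le p+|q-q_0|$.

Adding all contributions gives $\varepsilon p\le2d+\varepsilon p/8+\varepsilon p/4+\varepsilon p/8$. So $d\ge\varepsilon p/4$, and Lemma 3 yields $J\ge\varepsilon^2p/64$. □

*Proof of Theorems 1 and 2* Put $\varepsilon_0=\varepsilon/20$ and $\delta_0=\varepsilon_0\delta$. Choose $m$ by Proposition 1 with these parameters, and let $\kappa=O(L/\varepsilon^2)$ be the coefficient of $J$ in (6). Let $R$ attain $\mathrm{OPT}_b$. Let $f_t$ and $\phi_t$ be the expectations of $\sum_iw_ip_i$ and $\sum_iw_iH(Y_i)$, both computed under the posterior after $t$ rounds. The sequence $f_t$ is nonincreasing.

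Fix a history. Apply (6) to each level with $p=2^{-j}$, multiply by $w(E_j)$, and sum. On $E_j$ we have $p\le4p_i$, and scored ties in no level have $p_i\le\delta_0$. The whole batch is at least as informative as its part from one level. Averaged over histories, the error that remains after also revealing $Y_R$ is at most $\mathrm{OPT}_b$. Hence
$$f_t-\mathrm{OPT}_b\le\delta_0+4\varepsilon_0f_t+\kappa(\phi_t-\phi_{t+1}).$$

Suppose $f_t>(1+\varepsilon)\mathrm{OPT}_b+\delta$. Then the left side is at least $\varepsilon f_t/2$ and $\delta_0\le\varepsilon_0f_t$. It follows that $\phi_t-\phi_{t+1}\ge\varepsilon f_t/(4\kappa)$. Concavity of the binary entropy gives $f_t\le\phi_t\le f_t\ln(\mathrm e/\delta)$, so
$$\phi_{t+1}\le\Big(1-\frac{\varepsilon}{4\kappa\ln(\mathrm e/\delta)}\Big)\phi_t .$$
Since $\phi_0\le\ln2$ and $\phi_t\ge f_t>\delta$, this can continue for only $T=O(L^3/\varepsilon^3)$ rounds. Each round uses $O(Lm)$ labels, which gives both label bounds.

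**Time complexity analysis** It remains to compute the marginals in Theorem 1. The permanent of a nonnegative matrix has a fully polynomial randomized approximation scheme (Jerrum et al. 2004).

Suppose that the two sides have $n_1$ and $n_2$ nodes. To weigh the matchings of size $j$, add $n_1-j$ dummy nodes joined to the first side and $n_2-j$ joined to the second. Give weight $\omega_v$ to each new edge at $v$. The permanent of the enlarged graph is $(n_1-j)!\,(n_2-j)!$ times the required weight. Summing over $j$ and taking ratios, we approximate both posterior probabilities of each label within a factor $1+\varepsilon$.

For repulsive tie priors, use the construction of Lemma 1 with $n$ of order $|E|^2/\varepsilon$. The slot weights can be computed to relative error $O(\varepsilon/|E|)$ in polynomial time. This changes the weight of each matching by a factor $1+O(\varepsilon)$.

Make the total failure probability at most $\delta$. Predicting from the estimates costs a further factor $1+O(\varepsilon)$ in the error. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. □

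## 5 Lower bounds

### 5.1 Mixed priors encode equations

**Lemma 4** *Fix $\alpha\beta<0$. Consider a solvable system of linear equations in $x\in\{0,1\}^n$, with nonnegative integer data written in unary. For every $Q$ there is a tie prior with $n$ designated ties whose joint law is within $2^{-Q}$ in total variation of the uniform law on the solutions. If $\mathrm e^\alpha$ and $\mathrm e^\beta$ are rational, it can be built in time polynomial in $Q$ and the size of the system.*

*Proof* Reversing all ties if necessary, assume $\alpha>0>\beta$. On $\{0,1\}^n$ the sum of squared residuals has the form
$$U(x)=\text{const}+\sum_jl_jx_j+\sum_{j<j'}n_{jj'}x_jx_{j'},$$
with integers $l_j$ and $n_{jj'}\ge0$. Take an integer $t$ with $2^n\mathrm e^{\beta t}\le2^{-Q-1}$.

Create one advisor for each variable. Give advisors $j$ and $j'$ exactly $tn_{jj'}$ common students, each with no other ties. Add private students until every advisor has $d$ ties, where $d$ is odd, and designate one private tie of each advisor. Give every tie the score $-\alpha(d-1)/2$. Add $\beta tl_j$ to the score of the designated tie of advisor $j$.

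For an advisor with $k$ positive ties, the common score and the co-advisor factor together contribute $-\alpha k(d-k)/2$ to the exponent. Call a labeling *pure* if every advisor has $k\in\{0,d\}$. Pure labelings correspond to vectors $x$ and have weight proportional to $\mathrm e^{\beta tU(x)}$. Among them, all solutions are equally likely and non-solutions have probability at most $2^{-Q-1}$.

The remaining terms of the exponent are bounded in absolute value by a polynomial $B$ that does not depend on $d$. So impure labelings have probability at most $\mathrm e^{2B}\big((2+\xi)^n-2^n\big)$, where
$$\xi=\sum_{0<k<d}\binom dk\mathrm e^{-\alpha k(d-k)/2}\le2\sum_{k\ge1}\big(d\,\mathrm e^{-\alpha d/4}\big)^k .$$
A polynomially large $d$ makes this probability at most $2^{-Q-1}$. □

### 5.2 Learners that query only scored ties

**Theorem 3** *Let $b\ge4$ be even, and consider learners that query only scored ties, with unlimited computation.*

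*(a) There is a matching prior with $\mathrm{OPT}_b=0$ on which every such learner with at most $b^2/16$ labels has error at least $3/b^2$.*

*(b) For every $\alpha\beta<0$ there are tie priors with $\mathrm{OPT}_b$ arbitrarily small on which every such learner with at most $2^{b-2}$ labels has error at least $2^{-b-1}$.*

*Proof* Suppose that there are $K\ge4$ scored ties of equal weight, and that exactly one of them, chosen uniformly, is positive. A learner with $K/4$ queries misses it with probability at least $3/4$. In that case it makes at least one mistake in expectation. Its error is therefore at least $3/(4K)$.

(a) Take nodes $o,o'$ and $u_j,u'_j,v_j,v'_j$ for $j\le b/2$. Take the edges $ou_j$, $u_ju'_j$, $u'_jv_{j'}$, $v_jv'_j$ and $v'_jo'$ for all $j,j'$. This graph is bipartite. Its perfect matchings correspond to the $K=b^2/4$ edges $u'_jv_{j'}$, which we take as the scored ties. Use the uniform prior. The $b$ edges at $o$ and $o'$ determine the matching.

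(b) Take $\ell=b$ address bits $a_j$ and $K=2^\ell$ scored variables $t_r$, subject to
$$\sum_{r=0}^{K-1}t_r=1,\qquad\sum_{r=0}^{K-1}r\,t_r+\sum_{j=1}^{\ell}2^{j-1}a_j=K-1.\tag{9}$$
The address bits determine all the $t_r$. Apply Lemma 4 with $Q$ large. □

The example in (a) is also a limit of repulsive tie priors. Orient the edges from one side to the other, let $\alpha,\beta\to-\infty$, and then let the common attribute score tend to $+\infty$. So the exponent 2 is optimal for these learners on both classes in Theorem 1.

### 5.3 All efficient learners

In the syndrome decoding problem we are given vectors $H_1,\dots,H_N$ over $\mathbb F_2$ and a nonzero vector $s$ in their span. We seek a smallest subset that sums to $s$. Song proved that, for every fixed $\gamma\in(0,1)$, approximating this problem within $N^{1-\gamma}$ is NP-hard (see Gao 2026, Theorem 1.1). We use that result only here.

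**Theorem 4** *Fix $C\ge1$ and $\alpha\beta<0$ with $\mathrm e^\alpha$ and $\mathrm e^\beta$ rational. Allow instances in which some ties are not queryable. Unless NP = RP, no randomized polynomial-time learner always achieves error $C\cdot\mathrm{OPT}_b+\delta$ with at most $C(b\ln(\mathrm e/\delta))^C$ labels.*

*Proof* Suppose that such a learner exists, and let $\gamma=1/(4C)$. Take a syndrome decoding instance in dimension $n\le N$, with $N$ large. If its optimum exceeds $N^\gamma$, then any solution is an $N^{1-\gamma}$-approximation. So assume that the optimum is at most $N^\gamma$.

Let $\ell=\lceil\log_2N\rceil$ and $K=2^\ell$. Draw $x_1,\dots,x_\ell$ independently and uniformly from $\mathbb F_2^n$. Define *probes* $\langle x_j,H_r\rangle$ and address bits $a_j=\langle x_j,s\rangle$, and define $K$ equally weighted scored variables by (9). Only the probes and the scored variables are queryable.

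Each inner product imposes the condition that a sum $\Sigma$ of at most $n+1$ bits is even. Write this as $\Sigma+2u=2n$, where $u\ge0$ is a new integer encoded by $\lceil\log_2(n+1)\rceil$ bits. The solutions of the resulting system correspond bijectively to the tuples $(x_1,\dots,x_\ell)$. Apply Lemma 4 with $Q=N$.

With $b=\ell\lceil N^\gamma\rceil$ suitable probes, the address is determined. Hence $\mathrm{OPT}_b\le2^{-N}$. Run the learner with $\delta=1/(8K)$, and answer its queries from the ideal distribution just described. It asks at most $\sqrt N$ questions and has error at most $(C+1)2^{-N}+\delta\le1/(4K)$.

Say that the learner *succeeds* if, for some $j$, the vectors $H_r$ of its queried probes $\langle x_j,H_r\rangle$ span $s$. Until it succeeds, the address is uniform over the values not excluded by direct queries. So it finds the positive scored tie before succeeding with probability at most $\sqrt N/(K-\sqrt N)\le1/4$. If it neither succeeds nor finds that tie, its conditional error is at least $1/K$. That outcome therefore has probability at most $1/4$.

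The learner thus succeeds with probability at least $1/2$. Gaussian elimination then gives a solution of size at most $\sqrt N\le N^{1-\gamma}$. Song's theorem implies $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence NP = RP. □

Inference is not the source of this hardness. On these instances, the probability of any partial labeling of the queryable ties can be computed within $2^{-N}$ by enumerating the addresses and solving linear systems.

## 6 Related work

**Active learning for networked data** Problem 1 is a bicriteria form of Problem 2 of Zhuang et al. (2012), with the model parameters taken as known. Krause and Guestrin (2009) optimize the value of information exactly on chains, and prove that exact optimization is $\mathrm{NP}^{\mathrm{PP}}$-hard on polytrees. Golovin and Krause (2011) obtain greedy guarantees under adaptive submodularity. Ma et al. (2012) and Mahalanabis and Štefankovič (2012) treat squared error in Gaussian fields.

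Price and Zhou (2023) give a competitive agnostic learner that works with an explicit hypothesis class and has a constant-factor slack in the error. Here the class of labelings is exponentially large. Cesa-Bianchi et al. (2013) query edge labels under perturbed structural balance. Malmi et al. (2017) choose queries from the marginals of sampled matchings and evaluate the method experimentally. We know of no earlier guarantee against the best query set for general matching priors.

**Matchings and sampling** Switching along alternating paths goes back to Heilmann and Lieb (1972) and Jerrum and Sinclair (1989). The repair in Lemma 2 follows the inequalities between near-perfect matchings of Jerrum et al. (2004). The half-edge language follows McQuillan (2013), and Dyer et al. (2021) apply it to inference in antiferromagnetic models on line graphs. Our addition is to cut the paths at the benchmark set, which bounds its effect uniformly over all tuples of errors.

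Inequality (5) is a form of the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Sampling repeatedly according to the remaining error is modeled on adaptive column sampling (Deshpande et al. 2006).

## 7 Conclusion

Exclusion constraints need not be removed for active learning to have a guarantee. Under any known bipartite matching prior or repulsive tie prior, $\tilde O(b^2)$ efficiently chosen labels nearly match the best set of $b$ labels. In the two-factor tie model, polynomial guarantees break down only when attraction and repulsion are combined.

Three questions remain open. The repair step uses bipartiteness, so general matchings and undirected exclusion factors are not covered. Our benchmark is a fixed set, and competing with adaptive policies under matching priors needs a different argument. Finally, a learner that also queries unscored ties may be able to beat the exponent 2.
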